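# Mean Field Games with congestion in the weak noise limit: a ray theory of the coupled system for regular free boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weak noise limit $\sigma\to0$ of a quadratic Mean Field Game on a torus of any dimension, with a smooth local congestion cost of positive slope. We assume that the noiseless solution is smooth up to the edge of the crowd, that its density vanishes linearly there, and that its value function extends to a smooth strict subsolution in the vacuum. We then justify the WKB approximation of the coupled system at all intermediate times. In a layer of width $\sigma^{4/3}$ around the moving edge, the density is given by the Hastings–McLeod solution of Painlevé II. Outside, the edge acts as a caustic. We obtain the exponential order of the density everywhere, and its prefactor wherever the two optimal rays are unique, tangent to the edge at intermediate times, and free of focal points.

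## I. Introduction

A quadratic Mean Field Game [1, 2] determines a density of agents $m(t,x)$, which diffuses forward in time, together with a value function $u(t,x)$, which is computed backward. When the agents dislike congestion, the equations are

$$\partial_t m-\nabla\cdot(m\nabla u)-\tfrac{\sigma^2}{2}\Delta m=0\qquad\text{(FP)},\tag{1}$$

$$\partial_t u-\tfrac12|\nabla u|^2+\tfrac{\sigma^2}{2}\Delta u=-f(m)-U(t,x)\qquad\text{(HJB)},\tag{2}$$

with $m(0)=m_0$ and $u(T)=c_T$. Here $x$ ranges over a flat torus $\mathbb T$ of dimension $d\ge1$ and $U$ is smooth. The cost $f$ is smooth on $[0,\infty)$, with $f(0)=0$ and $f'>0$ on $[0,\infty)$. None of the data depends on $\sigma$.

Without noise, the crowd may occupy only part of space and end at a free boundary. With any noise, the density is positive everywhere. The limit is therefore singular at the edge, and the noiseless density does not tell how likely an agent is to be found outside the crowd.

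Bonnemain and Ullmo [3] proposed to describe the weak noise regime by a ray theory. They carried out its first step, the WKB analysis of (1) with a prescribed drift, and left open the HJB equation and the coupling. We carry out these remaining steps for the congestion model.

As usual in WKB theory, we start from a regular solution of the limit problem. This is hypothesis (H) below. We verify it in examples but do not derive it for general data. It excludes shocks inside the crowd. The quorum coupling that motivated [3] is not of the form (2) and is not covered.

For local couplings, convergence as $\sigma\to0$ is known in integral norms [4], with rates [5]. Recent rates for nonlocal couplings are in [6]. Such estimates do not resolve the edge or an exponentially small density. The regularity of the noiseless free boundary in one dimension is studied in [7, 8].

The closest earlier results concern stationary states, for which the system reduces to a single Gross–Pitaevskii equation. Bonnemain, Gobron and Ullmo [9] joined its bulk profile to a WKB tail with a numerically fitted constant. Its Painlevé II layer was found in [10] and justified in [11, 12]. Tangent rays are classical near linear caustics [13] and also underlie the tangent method for arctic curves [14]. Prefactors for a single HJB equation away from caustics are treated in [15]. To our knowledge, neither the layer nor the tails have been obtained for the time dependent game.

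The difficulty is that a prefactor requires $u$ to within $o(\sigma^2)$, uniformly up to an edge whose position depends on both the past and the future. We reach this accuracy with a comparison principle for the forward–backward system. It uses the order structure behind Guéant's monotone scheme [16].

Section II states the results and Section III derives them. Section IV gives examples and Section V concludes. Appendices A and B treat a linear problem and the geometry of the rays.

## II. WKB approximation of the coupled system

We write $\varepsilon=\sigma^2$ and $z_\pm=\max(\pm z,0)$. In the Cole–Hopf variables $\Phi=e^{-u/\varepsilon}$ and $\Gamma=m/\Phi$, the system becomes

$$\mathcal H_-[f(m)]\Phi=0,\qquad \mathcal H_+[f(m)]\Gamma=0,\qquad \mathcal H_\pm[V]=\pm\varepsilon\partial_t-\tfrac{\varepsilon^2}{2}\Delta+U+V.\tag{3}$$

A solution is a continuous pair, with $\Phi>0$ of class $C^{1,2}$, and $\Gamma$ positive and $C^{1,2}$ for $t>0$. It is unique by the argument of [1]. For bounded $f$ it exists by Schauder's theorem. For small $\varepsilon$, the bound (21) below removes this restriction, because it is unaffected by truncating $f$ at a high level.

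### A. Noiseless flow and classical actions

**Hypothesis (H).** *There is $\theta\in C^\infty([0,T]\times\mathbb T)$ with $\theta(T)=c_T$ such that the pressure*

$$P=-\partial_t\theta+\tfrac12|\nabla\theta|^2-U\tag{4}$$

*has the following properties.*

1. *The set $\Sigma=\{P=0\}$ is nonempty, and $\nabla P\ne0$ on it.*
2. *The density $\bar m=f^{-1}(P_+)$ satisfies $\bar m(0)=m_0$, and $\partial_t\bar m=\nabla\cdot(\bar m\nabla\theta)$ in $\Omega=\{P>0\}$.*

Thus $(\theta,\bar m)$ solves the noiseless game in the crowd $\Omega$, and $\theta$ is a strict subsolution in the vacuum $\{P<0\}$. Let $D=\partial_t-\nabla\theta\cdot\nabla$ be the derivative along the flow. The continuity equation gives $DP=0$ on $\Sigma$, so the flow transports $\Sigma$.

Adding $d\theta/dt$ to an agent's running cost $\frac12|\dot x|^2+U+f(\bar m)$ gives

$$\mathcal L=\tfrac12|\dot x+\nabla\theta|^2+P_-.\tag{5}$$

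We attach two actions to a point $(t,x)$:

- $A_1(t,x)$ is the minimum of $\int_0^t\mathcal L$ over paths going from $\bar\Omega\cap\{t=0\}$ to $(t,x)$;
- $A_2(t,x)$ is the minimum of $\int_t^T\mathcal L$ over paths starting at $(t,x)$.

Both vanish on $\bar\Omega$.

For $p=(t_p,x_p)\in\Sigma$, the *tangent ray* $X(s;p)$ solves $\ddot X=\nabla U$ with $X(t_p)=x_p$ and $\dot X(t_p)=-\nabla\theta(p)$. Put

$$J(s;p)=|\det\partial_pX(s;p)|.$$

Here $\Sigma$ carries the measure $dt_p\,dS(x_p)$, where $dS$ is surface measure at fixed time (counting measure if $d=1$). These rays sweep out a Lagrangian manifold that folds over $\Sigma$. A minimiser that joins a vacuum point to $\Sigma$ at a time in $(0,T)$ does so along a tangent ray (Appendix B).

### B. Semiclassical approximation in the crowd and at its edge

Let $q$ be the Hastings–McLeod solution of Painlevé II, normalised as

$$q''=(q^2-y)\,q.\tag{6}$$

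It satisfies $q>0$ and $q'>0$ on $\mathbb R$, and [17, 18]

$$\begin{aligned}q&=\sqrt y\,\big(1-\tfrac18y^{-3}+O(y^{-6})\big)&&(y\to+\infty),\\ q&\sim(2\pi)^{-1/2}|y|^{-1/4}e^{-\frac23|y|^{3/2}},\qquad q'/q\sim|y|^{1/2}&&(y\to-\infty).\end{aligned}\tag{7}$$

The first expansion may be differentiated.

Extend $f$ smoothly to negative arguments, with $f'>0$ and $f(-\infty)=-\infty$. Write $M=f^{-1}$ and $M(z)=z\mu(z)$, so that $\mu>0$ and $\mu(0)=1/f'(0)$. Fix a smooth $k>0$ with $k^3=|\nabla P|^2/2$ on $\Sigma$. For a function $\Pi(t,x)$, define

$$\Psi[\Pi]=\varepsilon^{1/3}\sqrt{k\mu(\Pi)}\;q\Big(\frac{\Pi}{k\varepsilon^{2/3}}\Big).\tag{8}$$

The first correction to the phase involves the linearised noiseless operator

$$Lg=(D-\Delta\theta)\big(M'(P)Dg\big)+\nabla\cdot\big(M(P)\nabla g\big),\tag{9}$$

which is elliptic in $(t,x)$ on $\Omega$ and degenerates on $\Sigma$. Let $\chi$ solve

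$$L\chi=0\ \text{ in }\Omega,\qquad D\chi=0\ \text{ at }t=0,\qquad \chi=\tfrac12\log\bar m\ \text{ at }t=T.\tag{10}$$

No boundary values are prescribed on $\Sigma$. Lemma 2 specifies $\chi$ uniquely and shows that it is continuous on $\bar\Omega\cap\{t<T\}$. We extend it continuously to the vacuum for $t<T$.

**Theorem 1.** *Assume (H). For every compact interval $I\subset(0,T)$ and every $N$, uniformly on $I\times\mathbb T$ as $\varepsilon\to0$,*

$$\begin{aligned}\Phi&=e^{-\theta/\varepsilon-\chi}\big[(1+o(1))\Psi[P]+O(\varepsilon^N)\big],\\ \Gamma&=e^{\theta/\varepsilon+\chi}\big[(1+o(1))\Psi[P]+O(\varepsilon^N)\big].\end{aligned}\tag{11}$$

*In particular $m\to\bar m$ uniformly on $I\times\mathbb T$. If $(t,x)\in\Sigma$, $0<t<T$, and $\mathbf n=\nabla P/|\nabla P|$ at that point, then locally uniformly in $z\in\mathbb R$,*

$$\sigma^{-4/3}\,m\big(t,x+\sigma^{4/3}z\,\mathbf n\big)\longrightarrow\frac{(|\nabla P|^2/2)^{1/3}}{f'(0)}\;q\big((2|\nabla P|)^{1/3}z\big)^2.$$

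Up to two scale factors, the edge profile is therefore the same for every dimension, cost and motion of the crowd allowed by our assumptions.

### C. Semiclassical approximation in the vacuum

Call a vacuum point $(t,x)$, with $0<t<T$, *regular* if for $i=1,2$:

- the minimiser for $A_i(t,x)$ is unique;
- followed from $(t,x)$, it first meets $\Sigma$ at a point $p_i$ whose time $t_i$ lies in $(0,T)$;
- $J(s;p_i)\neq0$ for $s$ between $t$ (included) and $t_i$ (excluded).

Then $t_1<t<t_2$, and we write $J_i=J(t;p_i)$.

**Theorem 2.** *Assume (H), and let $\sigma\to0$.*

*(i) At every point with $0<t<T$, one has $u\to\theta+A_2$ and $\sigma^2\log m\to-(A_1+A_2)$.*

*(ii) At every regular point,*

$$m\sim\frac{\sigma^2}{2\pi f'(0)}\sqrt{\frac{|\nabla P(p_1)|\,|\nabla P(p_2)|}{J_1J_2}}\;e^{\chi(p_1)-\chi(p_2)}\;e^{-(A_1+A_2)/\sigma^2},\tag{12}$$

$$u=\theta+A_2+\sigma^2\Big[\chi(p_2)-\frac12\log\frac{\sigma^2|\nabla P(p_2)|}{2\pi f'(0)J_2}\Big]+o(\sigma^2).\tag{13}$$

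*(iii) Every point of $\Sigma\cap\{0<t<T\}$ has a neighbourhood, independent of $\sigma$, in which all vacuum points are regular.*

Formula (12) describes an agent who leaves the crowd tangentially at $p_1$ and rejoins it tangentially at $p_2$. Its constant is fixed by the connection formula (7).

## III. Derivation

### A. Comparison principle

**Lemma 1.** *Let $\tilde\Phi,\tilde\Gamma\ge0$ be continuous, each smooth where it is positive, and let $\tilde m=\tilde\Phi\tilde\Gamma$.*

*(+) Suppose that $\tilde\Gamma>0$ and*

$$\mathcal H_+[f(\tilde m)]\tilde\Gamma>0,\qquad \mathcal H_-[f(\tilde m)]\tilde\Phi<0,\qquad \tilde m(0)\ge m_0,\qquad\tilde\Phi(T)\le\Phi(T),$$

*each differential inequality being required only where the function is positive. Then $\tilde\Phi\le\Phi$ and $\tilde\Gamma\ge\Gamma$.*

*(−) Suppose that $\tilde\Phi>0$, that the four displayed inequalities are reversed, and that $\Gamma>0$ on the support of $\tilde\Gamma$. Then $\tilde\Phi\ge\Phi$ and $\tilde\Gamma\le\Gamma$.*

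*Proof.* For (+), let $\lambda$ be the larger of $\max\tilde\Phi/\Phi$ and $\max\Gamma/\tilde\Gamma$, and suppose that $\lambda>1$.

Assume first that $\tilde\Phi=\lambda\Phi$ at some point. There $t<T$, and $m\le\tilde m$ because $\Gamma\le\lambda\tilde\Gamma$. The function $\lambda\Phi-\tilde\Phi$ has a zero minimum at this point, so $\mathcal H_-[0](\lambda\Phi-\tilde\Phi)\le0$, also if $t=0$. The equations give instead

$$\mathcal H_-[0](\lambda\Phi-\tilde\Phi)>\big(f(\tilde m)-f(m)\big)\tilde\Phi\ge0.$$

Hence $\tilde\Phi<\lambda\Phi$ everywhere, and $\Gamma=\lambda\tilde\Gamma$ at some point. There $m>\tilde m$, which forces $t>0$. We again reach a contradiction:

$$0\ge\mathcal H_+[0](\lambda\tilde\Gamma-\Gamma)>\big(f(m)-f(\tilde m)\big)\Gamma\ge0.$$

For (−), exchange the two pairs. The support condition ensures that $\max\tilde\Gamma/\Gamma$ is attained. ∎

### B. The phase of the barriers

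Since $DP$ vanishes on $\Sigma$, it is a smooth multiple of $P$. We can therefore choose $Z=\lambda P$, with $\lambda$ smooth and positive, such that $DZ=0$ for small $t$ and $\lambda|\nabla P|^2=4$ on the corners $\Sigma\cap\{t=0,T\}$. Both $DZ$ and $D^2Z$ are $O(Z)$, and the chain rule gives

$$L[G(t,Z)]=M'(P)G_{tt}+\beta\,(ZG_{ZZ}+G_Z)+O\big(|G_t|+|ZG_Z|+|ZG_{tZ}|+Z^2|G_{ZZ}|\big).\tag{14}$$

Here $\beta$ is smooth, positive, and equal to $\mu(0)\lambda|\nabla P|^2$ on $\Sigma$.

At the corners, the principal part of (14) is $\mu(0)$ times the Laplacian of $\mathbb R^3$ in cylindrical coordinates $(t,\sqrt Z)$. The edge is the axis, which has zero capacity. This lets us place large corrections near it at little cost elsewhere.

We fix $j(t)=e^{CT}-e^{Ct}$, with $C$ so large that $Lj\le-1$ and $j'\le-1$. We also put $B_0=((T-t)^2+Z)^{-1/4}$ on $\Omega$. The next lemma is proved in Appendix A.

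**Lemma 2.** *Problem (10) has exactly one solution that is smooth in $\Omega$, continuous on $\bar\Omega$ away from $\Sigma\cap\{t=T\}$, and $o(B_0)$ near that set. For each $\delta>0$ there are $g^\pm\in C^\infty([0,T]\times\mathbb T)$ such that, on $\Omega$,*

$$\pm Lg^\pm\le0,\qquad \pm Dg^\pm|_{t=0}\le0,\qquad|g^\pm-\chi|\le\tfrac\delta2B_0.\tag{15}$$

Let $\ell=\varepsilon^{1/2}$ and $\tilde Z=\ell\,\varsigma(Z/\ell)$. The function $\varsigma$ is smooth and nondecreasing, with $\varsigma(z)=z$ for $z\ge-\frac14$ and $\varsigma(z)=-\frac12$ for $z\le-1$. Define

$$w=\ell+\tilde Z,\qquad\rho_0^2=(t+\sqrt\ell)^2+\tilde Z,\qquad\rho_T^2=(T-t+\sqrt\ell)^2+\tilde Z,\qquad\rho=\min(\rho_0,\rho_T).$$

Then $\rho^2\ge w\ge\max(\ell/2,|\tilde Z|)$. On $\{Z\ge-\ell/4\}$, formula (14) gives, for $i=0,T$,

$$L\rho_i^{-1/2}=-\tfrac14\mu(0)\rho_i^{-5/2}+O(\rho_i^{-3/2}),\qquad L\log w=\frac{\beta\ell}{w^2}+O(1),\qquad L\sqrt w\ge\frac{\beta}{4\sqrt w}-C.$$

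Set

$$B=\rho_0^{-1/2}+\rho_T^{-1/2}-\frac{\log w}{|\log\varepsilon|^2}-\sqrt w+C_0(1+j),\qquad W=\rho^{-5/2}+\frac{\ell}{|\log\varepsilon|^2w^2}+w^{-1/2}.$$

For a large constant $C_0$ and all small $\varepsilon$, we obtain

$$\begin{gathered}1+\rho_T^{-1/2}\le B\le C\varepsilon^{-1/8},\qquad -DB\ge\tfrac12\varepsilon^{1/4}w^{-5/4}\ \text{ at }t=0,\\ -LB\ge cW\ \text{ on }\{Z\ge-\ell/4\}.\end{gathered}\tag{16}$$

The bound at $t=0$ uses $DZ=0$ and $\rho_0^2=w$ there. Note that $W$ is bounded below by a positive constant.

Fix $\delta\in(0,1)$ and a sign. The phase of the barrier is $\vartheta=\theta+\varepsilon g$, where $g=g^\pm\pm\delta B$. Its pressure, defined as in (4), is

$$\Pi_0=P-\varepsilon Dg+\tfrac{\varepsilon^2}{2}|\nabla g|^2.$$

With $\tilde D=\partial_t-\nabla\vartheta\cdot\nabla$, any amplitude $\psi$ satisfies

$$e^{\mp\vartheta/\varepsilon}\,\mathcal H_\pm[V]\big(\psi e^{\pm\vartheta/\varepsilon}\big)=-\tfrac{\varepsilon^2}{2}\Delta\psi+(V-\Pi_0)\psi\pm\varepsilon\big(\tilde D\psi-\tfrac12\psi\Delta\vartheta\big).\tag{17}$$

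This identity holds for both signs, whichever sign was chosen in $g$.

We take $\psi=\Psi[\Pi]$ with $\Pi=\Pi_0+\varepsilon^2Q$, where the smooth function $Q$ is independent of $\varepsilon$. The Hamilton–Jacobi and transport residuals are

$$R_0=-\frac{\varepsilon^2\Delta\psi}{2\psi}+f(\psi^2)-\Pi_0,\qquad R_1=\varepsilon\Big(\frac{\tilde D\psi}{\psi}-\frac{\Delta\vartheta}2\Big).$$

### C. The residuals $R_0$ and $R_1$

Put $\zeta=\Pi/k$, $y=\varepsilon^{-2/3}\zeta$, and $\mathcal Z=\{y\ge-|\log\varepsilon|\}$.

**Lemma 3.** *One can choose $Q$ and $c_\delta>0$ so that $\pm R_1-|R_0|\ge c_\delta\varepsilon^2$ on $\mathcal Z$ for all small $\varepsilon$.*

*Proof.* Write $F\lesssim G$ if $|F|\le C|\log\varepsilon|^CG$, where $C$ may depend on $\delta$ and $Q$. Let $\varpi=\Pi-P$.

**Size of the corrections.** On functions of $(t,Z)$, the operator $D$ acts as $\partial_t$ plus a smooth multiple of $Z\partial_Z$. Hence $\nabla^nD^ig\lesssim\varepsilon^{-(1+2i+4n)/8}$ everywhere, and

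$$\varpi\lesssim\varepsilon^{5/8},\qquad D\varpi\lesssim\varepsilon^{3/8},\qquad\nabla\varpi\lesssim\varepsilon^{1/8},\qquad\Delta\vartheta\lesssim\varepsilon^{-1/8}.\tag{18}$$

On $\mathcal Z$ it follows that $P_-\lesssim\varepsilon^{5/8}$, $Z\ge-\ell/4$ and $(1+y_+)^{-1}\lesssim\ell/w$. There we also have the sharper bound $\nabla^nD^ig\lesssim\rho^{-1/2-i-2n}+w^{-n}$, which yields

$$\begin{gathered}Dg\lesssim W,\qquad\nabla g,\ \nabla Dg\lesssim\varepsilon^{-1/4}W,\qquad\nabla^2g\lesssim\varepsilon^{-1/2}W,\\ \nabla^2Dg\lesssim\varepsilon^{-3/4}W,\qquad\nabla^3g\lesssim\varepsilon^{-1}W,\\ \varpi\lesssim\varepsilon W,\qquad\nabla\varpi\lesssim\varepsilon^{3/4}W,\qquad\nabla^2\varpi\lesssim\varepsilon^{1/4}W.\end{gathered}\tag{19}$$

Let $a=\sqrt{k\mu(\Pi)}$ and $\omega=\varepsilon^{4/3}q'(y)/q(y)$. By (6) and (7), on $\mathcal Z$,

$$\omega\ge c\varepsilon^2,\qquad\Big|2y-\frac q{q'}\Big|+\Big|\frac{q''}q\Big|\lesssim(1+y_+)^{-2},\qquad(1+|y|)\Big|\frac{q''}{q'}\Big|\le C(1+y_-)^{3/2}.$$

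**Transport residual.** Let

$$\mathcal C=(\tilde D-\Delta\vartheta)M(\Pi)=(D-\Delta\theta)M(\Pi)-\varepsilon\nabla\cdot\big(M(\Pi)\nabla g\big).$$

Since $M(\Pi)=a^2\zeta$, differentiating $\psi=\varepsilon^{1/3}aq(y)$ gives

$$\frac{R_1}{\omega}=\frac{\mathcal C}{\varepsilon a^2}+\varepsilon^{-1/3}\Big(2y-\frac q{q'}\Big)\Big(\frac{\Delta\vartheta}2-\tilde D\log a\Big).$$

The second term is $\lesssim\varepsilon^{-1/3}(\ell/w)^2\varepsilon^{-1/8}\lesssim\varepsilon^{1/24}W$.

By Taylor expansion, $\mathcal C$ equals $(D-\Delta\theta)M(P)-\varepsilon Lg$, up to an error bounded by a constant times

$$\varepsilon^2\big(1+|\nabla g|^2+|\nabla g||\nabla Dg|\big)+|\varpi|\big(|\varpi|+|D\varpi|+\varepsilon|\nabla^2g|\big)+\varepsilon\big(|\varpi|+|\nabla\varpi|\big)|\nabla g|.$$

By (18), (19) and $\nabla g\lesssim\varepsilon^{-5/8}$, this error is $\lesssim\varepsilon^{9/8}W$. The smooth function $(D-\Delta\theta)M(P)$ vanishes on $\bar\Omega$, so it is $O(P_-^2)\lesssim\varepsilon^{5/4}$. Finally, (15) and (16) give $\mp Lg\ge c\delta W-C_\delta P_-$. Thus, for small $\varepsilon$,

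$$\pm R_1\ge c_0\delta\,\omega W,$$

with $c_0>0$ independent of $\delta$ and $Q$.

**Hamilton–Jacobi residual.** Put $e=k\varepsilon^{2/3}q''/q$. Equation (6) says that $\psi^2=M(\Pi)+\mu(\Pi)e$. Hence $f(\psi^2)=\Pi+e\,(1+O(|\Pi|+|e|))$, and

$$R_0-\varepsilon^2Q=e\Big[1-\frac{|\nabla\zeta|^2}{2k}+O(|\Pi|+|e|)\Big]-\omega\Big(\frac{\Delta\zeta}2+\nabla\zeta\cdot\nabla\log a\Big)-\frac{\varepsilon^2\Delta a}{2a}.$$

By the choice of $k$, the bracket is $O(\varepsilon^{2/3}(1+|y|)+|\varpi|+|\nabla\varpi|)$. Also $e/\omega=k\varepsilon^{-2/3}q''/q'$. After division by $\omega$, the first term is therefore bounded by $C(1+y_-)^{3/2}$ plus a term $\lesssim\varepsilon^{1/12}W$. The other two terms become $O(1+|\nabla^2\varpi|)$. Since $W\ge c\varepsilon^{-1/4}$ where $y<0$, we conclude that

$$|R_0-\varepsilon^2Q|\le\big(C_1+o(1)W\big)\,\omega.$$

The constant $C_1$ is independent of $\delta$ and $Q$, because $\varpi$ and $\nabla\varpi$ tend uniformly to zero.

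**Choice of $Q$.** As $W\ge w^{-1/2}$, there is $z_0=z_0(\delta)>0$ such that $c_0\delta W\ge2C_1$ on $\{Z\le z_0\}$ for small $\varepsilon$.

On $\{Z\ge z_0/2\}$, all derivatives of $g$ are bounded uniformly in $\varepsilon$. There (7) gives $R_0-\varepsilon^2Q=\varepsilon^2(Q_0+o(1))$, where

$$Q_0=-\frac{\Delta\sqrt{\bar m}}{2\sqrt{\bar m}}-\frac{f'(\bar m)\mu(P)k^3}{4P^2}.$$

Let $Q$ be $-Q_0$ times a cutoff with values in $[0,1]$, equal to $1$ for $Z\ge z_0$ and to $0$ for $Z\le z_0/2$. Then $R_0=o(\varepsilon^2)$ for $Z\ge z_0$. Elsewhere $|R_0|\le|R_0-\varepsilon^2Q|+o(\varepsilon^2)$. In both cases $|R_0|\le(\frac12c_0\delta+o(1))\,\omega W$, and the lemma follows. ∎

### D. Boundary conditions and proof of Theorem 1

Take $N\ge3$ and $\kappa=\varepsilon^{N+1}$. Using for each sign its own $\psi$ and $\vartheta$, define

$$\begin{aligned}\Phi^+&=(\psi-\kappa)_+\,e^{-\vartheta/\varepsilon},&\Gamma^+&=(\psi+\kappa)\,e^{\vartheta/\varepsilon},\\ \Phi^-&=(\psi+\kappa)\,e^{-\vartheta/\varepsilon},&\Gamma^-&=(\psi-\kappa)_+\,e^{\vartheta/\varepsilon}.\end{aligned}$$

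In both cases $\tilde m=(\psi^2-\kappa^2)_+$. We check the hypotheses of Lemma 1.

**Differential inequalities.** By (17), we need

$$\psi\big(\pm R_1+R_0+O(\kappa^2)\big)+\kappa K>0$$

everywhere, and the same inequality with $-R_0$ in place of $R_0$ where $\psi>\kappa$. In each case $K=f(\tilde m)-\Pi_0+O(\varepsilon|\Delta\vartheta|)$. By (18), $K$ is bounded, and $K\ge c\varepsilon^{2/3}$ where $y\le-1$.

- Where $y\ge-1$, we have $\psi\ge c\varepsilon^{1/3}$, and the first term dominates by Lemma 3.
- Where $-|\log\varepsilon|\le y\le-1$, both terms are positive.
- Outside $\mathcal Z$, the function $\psi$ and its derivatives are smaller than any power of $\varepsilon$. There $\psi<\kappa$ and the second term dominates.

**Initial condition.** At $t=0$, on $\mathcal Z\cup\bar\Omega$, we have

$$\varepsilon^2|\nabla g|^2\lesssim\varepsilon^2w^{-5/2}\lesssim\varepsilon^{11/8}w^{-5/4}.$$

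Together with (15) and (16), this gives

$$\pm(\Pi-P)\ge c\delta\,\varepsilon^{5/4}w^{-5/4}.$$

In the vacuum part of $\mathcal Z$, the sign condition on $Dg^\pm$ holds only up to $o(1)$. This is harmless, since $w\le\ell$ there.

On $\mathcal Z$ we also have

$$\psi^2-M(\Pi)=\mu(\Pi)e\lesssim\varepsilon^{2/3}(\ell/w)^2\lesssim\varepsilon^{5/4+1/24}w^{-5/4}.$$

Hence $\pm(\psi^2-\kappa^2-M(P))>0$ on $\mathcal Z\cap\{t=0\}$.

For the sign $+$, the inequality $\Pi\ge P$ shows that $\mathcal Z$ contains the support of $m_0$. Thus $\tilde m(0)\ge m_0$. For the sign $-$, we get $m_0>\psi^2-\kappa^2$ wherever $\psi\ge\kappa$. This gives both $\tilde m(0)\le m_0$ and the support condition.

**Final condition.** It suffices to show that $|g^\pm-\log(\psi+\kappa)|\le\delta B$ at $t=T$. Where $Z\le\ell$, the left side is $O(|\log\varepsilon|)$, while $B\ge c\varepsilon^{-1/8}$. Where $Z\ge\ell$, equations (7) and (18) give $\log(\psi+\kappa)=\chi+o(1)$. The left side is then at most $\frac\delta2Z^{-1/4}+o(1)$, while $B\ge1+(2Z)^{-1/4}$.

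Lemma 1 now yields

$$\Phi^+\le\Phi\le\Phi^-,\qquad\Gamma^-\le\Gamma\le\Gamma^+.\tag{20}$$

On $I\times\mathbb T$ we have $B\le C_I$, $|Dg|\le C_\delta$ and $|\nabla g|\le C_\delta/\ell$. So $\varpi=O(\varepsilon)$, which shifts $y$ by $O(\varepsilon^{1/3})$. By (7), $\psi=(1+o(1))\Psi[P]$ on $\mathcal Z$, and both functions are smaller than any power of $\varepsilon$ elsewhere.

On the part of $\mathcal Z$ with $t\in I$, estimate (15) and continuity give $|g-\chi|\le C_I\delta+o(1)$. Letting $\varepsilon\to0$ and then $\delta\to0$ in (20) proves (11). The statements about $m$ follow from $m=\Phi\Gamma$. ∎

### E. Exponential order in the vacuum

Put $\varphi=\Phi e^{\theta/\varepsilon}$ and $\gamma=\Gamma e^{-\theta/\varepsilon}$, so that $m=\varphi\gamma$. By (16) and (20),

$$\varphi,\ \gamma\le\exp(C\varepsilon^{-1/8})\quad\text{on }[0,T]\times\mathbb T.\tag{21}$$

Let $Y$ be the diffusion with generator $D+\frac\varepsilon2\Delta$ started at $(t,x)$. For any stopping time $\tau\le T$, the Feynman–Kac formula reads

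$$\varphi(t,x)=\mathbb E\Big[\varphi(\tau,Y_\tau)\exp\int_t^\tau\Big(\frac{P-f(m)}\varepsilon-\frac{\Delta\theta}2\Big)ds\Big].\tag{22}$$

The function $\gamma$ has the same representation after reversing time and the sign of $\theta$. We therefore write the arguments for $\varphi$.

We use the Freidlin–Wentzell theorem and Varadhan's lemma [19]. The laws of $Y$ satisfy a large deviation principle with good rate function $\mathcal I=\frac12\int|\dot x+\nabla\theta|^2$. For every lower semicontinuous path functional $F\ge0$,

$$\limsup\varepsilon\log\mathbb E\,e^{-F(Y)/\varepsilon}\le-\inf(\mathcal I+F).$$

*Proof of Theorem 2(i).* On $\bar\Omega$ the claim follows from Theorem 1, so let $(t,x)$ lie in the vacuum.

For the upper bound, stop (22) at the time $\tau_\Omega$ when $Y$ hits $\bar\Omega$, or at $T$ if it never does. Use (21), $f(m)\ge0$, and the functional

$$F=\min\Big\{\int_t^sP_-\ :\ (s,x(s))\in\bar\Omega\ \text{ or }\ s=T\Big\}.$$

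It is lower semicontinuous. Moreover $\inf(\mathcal I+F)\ge A_2$, since following the flow inside $\bar\Omega$ costs nothing. Thus $\limsup\varepsilon\log\varphi\le-A_2$. For $\gamma$, paths that never meet $\bar\Omega$ contribute nothing, because $\gamma(0)=0$ in the vacuum. This gives the bound $-A_1$.

For the lower bound, take a path that ends at a point of $\Omega$ with time in $(0,T)$. By Theorem 1, $P-f(m)=-P_-+o(1)$ uniformly near the path, and $\varphi\ge c$ near its end. Restricting (22) to a thin tube shows that $\liminf\varepsilon\log\varphi$ is at least minus the action of the path. Such paths approximate in action any path stopped on reaching $\bar\Omega$. This settles the case of $\gamma$.

For $\varphi$ it remains to treat paths that stay in the vacuum until $T$, where $\varphi=1$. The same argument applies provided $m\to0$ uniformly near the path. In the vacuum,

$$\big(-D+\tfrac\varepsilon2\Delta+P/\varepsilon+\tfrac12\Delta\theta\big)\gamma\ge0.$$

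The function $\exp(C\varepsilon^{-1/8}+Ct-cP^2/\varepsilon)$ satisfies the opposite inequality if $c$ is small and $C$ is large. It dominates $\gamma$ on $\Sigma$ and at $t=0$, hence throughout the vacuum. With (21), this gives the required convergence of $m$. ∎

### F. The prefactor

*Proof of Theorem 2(ii).* Let $\xi$ be the minimiser for $A_2(t,x)$. Consider the tube

$$\mathcal T=\{(s,x'):\ t\le s\le t_2+3h,\ |x'-\xi(s)|\le\eta\},$$

where first $h$ and then $\eta$ are chosen small.

By Appendix B, tangent rays foliate the vacuum part of $\mathcal T$. At each point of it, let $p$ be the future contact point of its ray and $A$ the action up to $p$. Put $\alpha=(|\nabla P(p)|/J)^{1/2}$ and $r=\sqrt{-P}$. The same appendix gives

$$\begin{gathered}cr^3\le A\le Cr^3,\qquad|\nabla A|\le Cr,\qquad-C\le\Delta A\le C/r,\\ |\nabla\log\alpha|\le Cr^{-2},\qquad|\Delta\alpha|/\alpha\le Cr^{-4},\qquad|\nabla t_p|\le C/r,\qquad|\Delta t_p|\le Cr^{-3}.\end{gathered}\tag{23}$$

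Let $\partial_b=D-\nabla A\cdot\nabla$ be the derivative along the rays. The method of characteristics and Liouville's formula give

$$\partial_bA=-r^2-\tfrac12|\nabla A|^2,\qquad\partial_b\log\alpha=\tfrac12\Delta(\theta+A).\tag{24}$$

Fix a large $\Lambda$, and let $\tau_*$ be the exit time of $Y$ from $\mathcal T\cap\{P<-\Lambda\varepsilon^{2/3}\}$. The exit occurs through the side of the tube, through its end, or through the inner boundary $r^2=\Lambda\varepsilon^{2/3}$. We use (22) with $\tau=\tau_\Omega$ in the first case and $\tau=\tau_*$ in the other two.

**Exit through the side.** In the definition of $F$, add the closed constraint $\max_{[t,s]}|x(\cdot)-\xi|\ge\eta$. The infimum of $\mathcal I+F$ is attained, and it exceeds $A_2$ because $\xi$ is the unique minimiser. This contribution is $O(e^{-(A_2+c)/\varepsilon})$.

**Exit through the end.** Paths that skim the edge have no extra cost at leading order, so a finer bound is needed. Let $\nu=\nu(t_p)\in[0,1]$ be smooth, equal to $0$ for $t_p\le t_2+h$ and to $1$ for $t_p\ge t_2+2h$. Then $\nu'^2\le C\nu$ and $\partial_b\nu=0$. For $\tilde A=(1-\nu)A$, equations (23) and (24) give

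$$-D\tilde A+\tfrac12|\nabla\tilde A|^2+P=\partial_b(\nu A)+\tfrac12|\nabla(\nu A)|^2\le-\nu r^2+C\nu r^3.$$

The right side is nonpositive for small $\eta$, because $r\to0$ on $\mathcal T\cap\{\nu>0\}$ as $\eta\to0$. Also $\Delta\tilde A\ge-C$ by (23). Hence

$$\exp\Big(\frac1\varepsilon\int_t^sP-\frac{\tilde A(s,Y_s)}\varepsilon-C(s-t)\Big)$$

is a supermartingale until $\tau_*$. It starts at $e^{-A_2/\varepsilon}$, and $\tilde A=0$ at time $t_2+2h$.

On the last interval, of length $h$, we have $P/\varepsilon\le-\Lambda\varepsilon^{-1/3}$, and $\varphi\le C$ by Theorem 1. The contribution is therefore at most $C\exp(-A_2/\varepsilon-h\Lambda\varepsilon^{-1/3})$.

**Exit through the inner boundary.** Let $G=\alpha e^{-A/\varepsilon}$. By (24),

$$\Big(D+\frac\varepsilon2\Delta+\frac P\varepsilon-\frac{\Delta\theta}2\Big)G=\frac{\varepsilon\Delta\alpha}{2\alpha}\,G.$$

By Girsanov's theorem, the contribution equals

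$$G(t,x)\;\hat{\mathbb E}\Big[\frac\varphi G(\tau_*,Y_{\tau_*})\,e^{\int_t^{\tau_*}\mathcal V};\ \text{inner exit}\Big],\qquad\mathcal V=\frac{\varepsilon\Delta\alpha}{2\alpha}-\frac{f(m)}\varepsilon.$$

Under the new law, $Y$ has generator $\mathcal A=\partial_b+\varepsilon\nabla\log\alpha\cdot\nabla+\frac\varepsilon2\Delta$.

Theorem 1 and (7) give $m\le C\varepsilon^2r^{-4}$ in this domain, so $|\mathcal V|\le C\varepsilon r^{-4}$. Since $r^3\ge\Lambda^{3/2}\varepsilon$, equations (23) and (24) give, for large $\Lambda$,

$$\mathcal A(A^{-1})\ge2cr^{-4}-C\varepsilon r^{-7}\ge cr^{-4},\qquad\mathcal A(A^{1/3})\le-2c+C\varepsilon r^{-3}\le-c.$$

The first inequality shows that $1-C'\varepsilon/A$ is a supersolution for $\mathcal A+|\mathcal V|$, for a suitable $C'$ independent of $\Lambda$. Its values lie in $[1-C\Lambda^{-3/2},1]$. Therefore

$$\hat{\mathbb E}\,\big|e^{\int\mathcal V}-1\big|\le\hat{\mathbb E}\,e^{\int|\mathcal V|}-1\le C\Lambda^{-3/2}.$$

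The second inequality locates the exit. For small $h'>0$, Gronwall's lemma shows that $Y\to\xi$ in probability, uniformly on $[t,t_2-h']$. At the end of this interval, $A^{1/3}\le Ch'$ with probability tending to one. On that event, the expected remaining time before exit is at most $Ch'$. As the drift is bounded, $(\tau_*,Y_{\tau_*})\to p_2$ in probability. In particular the exit is inner with probability tending to one.

On the inner boundary, formulas (7), (11) and (25) below give

$$\frac\varphi G=\sqrt{\frac{\varepsilon}{2\pi f'(0)}}\;e^{-\chi}\,(1+o(1))$$

when $\varepsilon\to0$ and then $\Lambda\to\infty$. The other two exits are negligible in comparison. We obtain

$$\varphi(t,x)\sim\sqrt{\frac{\varepsilon|\nabla P(p_2)|}{2\pi f'(0)J_2}}\;e^{-\chi(p_2)-A_2/\varepsilon},$$

which is (13). Time reversal gives the same formula for $\gamma$, with the index $1$ and with $+\chi(p_1)$ in the exponent. The product of the two is (12). ∎

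Part (iii) is proved in Appendix B.

## IV. Application to moving crowds

### A. Arbitrary drift

Take any smooth $\theta$. Let $m_0=(n_0)_+$, where $n_0$ is smooth, changes sign, and has nonzero gradient on its zero set. Solve $\partial_tn=\nabla\cdot(n\nabla\theta)$ with $n(0)=n_0$, and set

$$U=-\partial_t\theta+\tfrac12|\nabla\theta|^2-f(n),\qquad c_T=\theta(T).$$

Then (H) holds with $P=f(n)$. Every smooth potential flow of such a crowd is thus covered for some external cost $U$. No symmetry or convexity is needed.

### B. Linear drift

Let $f(m)=m$, $U=0$ and $c_T=0$, and consider a parabolic crowd, as in [9]:

$$\bar m=C_dR(t)^{-d-2}\big(R(t)^2-|x|^2\big)_+,\qquad R''=-2C_dR^{-d-1},\qquad R'(T)=0.$$

The constant $C_d$ normalises the mass. Every initial radius is obtained by varying $R(T)$.

On a large torus, let $\varrho(|x|)$ be smooth in $|x|$, equal to $|x|$ up to $R(T)+1$, and constant beyond $R(T)+2$, with $0\le\varrho'\le1$. Set

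$$\theta=-\frac{R'}{2R}\varrho^2+C_d\int_t^TR^{-d}\,ds.$$

Then $P\le C_dR^{-d-2}(R^2-\varrho^2)$, with equality for $|x|\le R(T)+1$. So (H) holds, and both theorems apply in every dimension and for every horizon.

### C. The two tangents in one dimension

Assume (H) with $d=1$ and $U=0$, and let $x=R(t)$ be a branch of the edge. The rays are its tangent lines. We have $R''=\partial_xP$ and $J=|R''(t_p)|\,|t-t_p|$. At a regular point whose two rays touch this branch, (12) becomes

$$m(t,x)\sim\frac{\sigma^2\,e^{\chi(p_1)-\chi(p_2)}}{2\pi f'(0)\sqrt{(t-t_1)(t_2-t)}}\;e^{-S/\sigma^2},$$

$$S=\tfrac12R'(t_1)^2(t-t_1)+\tfrac12R'(t_2)^2(t_2-t)-\tfrac12\int_{t_1}^{t_2}R'(s)^2\,ds.$$

The exponent is the extra kinetic cost of following the two tangents instead of the edge.

## V. Conclusion

Under (H), the weak noise limit of the congestion game is determined by the noiseless flow, its tangent rays and one linear problem. Painlevé II connects the crowd to the vacuum and leaves no constant to be fitted.

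We have not described the layers at $t=0$ and $t=T$, or the prefactor at points that are not regular. Shocks inside the crowd would require different barriers. Attractive and quorum couplings, to which Lemma 1 does not apply, would require a different stability argument.

## Appendix A: The linearised problem

We prove Lemma 2.

**Maximum principle.** By (14), the function $H=-\log Z+C(1+j)$ is positive on $\Omega$ for large $C$, with $LH<0$ and $DH|_{t=0}<0$.

Let $v$ be smooth in $\Omega$ and bounded above, with $Lv\ge0$, $Dv|_{t=0}\ge0$ and $v(T)\le0$. For $\nu>0$, the function $v-\nu H$ tends to $-\infty$ at $\Sigma$, and its maximum can lie only at $t=T$. Letting $\nu\to0$ gives $v\le0$.

By (14) again, $B_1=B_0+C(1+j)$ satisfies $LB_1\le0$ and $DB_1|_{t=0}\le0$, and it is comparable to $B_0$. Comparing the difference of two solutions with $\nu B_1$ proves uniqueness.

**Bounded data.** For $\eta>0$, let $\phi_\eta=\frac12\log(\bar m(T)+\eta)$, extended to $\bar\Omega$ as a constant along the flow. Minimise

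$$\int_\Omega M'(P)(Dv)^2+\bar m|\nabla v|^2$$

among functions of finite energy with $v(T)=\phi_\eta$. Poincaré's inequality along the flow lines gives a minimiser $\chi_\eta$, which is bounded by truncation.

By elliptic regularity, $\chi_\eta$ is smooth away from $\Sigma$, with $L\chi_\eta=0$ and $D\chi_\eta|_{t=0}=0$. The maximum principle gives $|\chi_\eta-\phi_\eta|\le C_\eta j$. Hence $\chi_\eta$ is continuous at $t=T$.

**Continuity on $\Sigma$.** Use coordinates $(t,y,z)$ in which $D=\partial_t$ and $\Omega=\{y>0\}$, and reflect evenly across $t=0$. The energy density is comparable to $v_t^2+yv_y^2+y|\nabla_zv|^2$.

We make the standard substitution $y=|\mathbf y|^2$, with $\mathbf y\in\mathbb R^2$. We add to the energy the square of the angular part of $\nabla_{\mathbf y}v$. The result is a bounded, uniformly positive quadratic form in the derivatives of $v$ along

$$\partial_t,\qquad\partial_{\mathbf y_a},\qquad\mathbf y_a\partial_{z_b}.$$

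These vector fields satisfy Hörmander's condition. The lift of $\chi_\eta$ belongs to their Sobolev space, since it is bounded and the axis has codimension two. It is a local minimiser, since averaging over the angle does not increase the energy.

We now use the following result [20]. If $X_i$ are smooth Hörmander vector fields and $(a_{ij})$ is bounded, measurable and uniformly positive, then weak solutions of $\sum X_i^*(a_{ij}X_jv)=0$ are locally Hölder continuous. Therefore $\chi_\eta\in C(\bar\Omega)$.

**Logarithmic data.** For $\eta'<\eta$ we have $|\phi_\eta-\phi_{\eta'}|\le C\eta^{1/4}Z^{-1/4}$ at $t=T$. Comparison with $B_1$ gives $|\chi_\eta-\chi_{\eta'}|\le C\eta^{1/4}B_0$. The limit $\chi$ as $\eta\to0$ has the stated properties.

**Smooth supersolutions.** Fix $\eta$ and $\delta'>0$. Choose $g_0\in C^\infty(\bar\Omega)$ with $|g_0-\chi_\eta|\le\delta'$ and $Dg_0|_{t=0}=0$.

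Since $LZ\ge c>0$ near $\Sigma$, we can take $K$ large and then $z_1\le\delta'/K$ small, so that $g_1=g_0+4\delta'-KZ$ satisfies

$$Lg_1\le0,\qquad\chi_\eta+2\delta'\le g_1\le\chi_\eta+5\delta'\qquad\text{on }\{0\le Z\le z_1\}.$$

Let $g_2=\chi_\eta+\nu H$, with $\nu>0$ so small that $g_2\le\chi_\eta+\delta'$ for $Z\ge z_1/2$.

On $\{Z\le z_1\}$, let $g^+$ be a mollified minimum of $g_1$ and $g_2$. We choose it concave, nondecreasing in each argument, within $\delta'$ of the minimum, and equal to it when $|g_1-g_2|\ge\delta'$. Elsewhere put $g^+=g_2$.

The two definitions agree for $z_1/2\le Z\le z_1$, and $g^+=g_1$ near $\Sigma$. So $g^+$ is smooth on $\bar\Omega$ and extends smoothly to $[0,T]\times\mathbb T$. Concavity and monotonicity give $Lg^+\le0$ and $Dg^+|_{t=0}\le0$ on $\Omega$. Moreover $|g^+-\chi_\eta|\le6\delta'$.

Taking $\eta$ and $\delta'$ small proves (15) for $g^+$. The same construction applied to $-\chi_\eta$ gives $-g^-$. ∎

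## Appendix B: Rays near the caustic

**The fold.** By (4), a flow line has acceleration $\nabla(U+P)$, while a ray has acceleration $\nabla U$. Put $\tau=t_p-s$. The ray $X(s;p)$ therefore differs from the flow line through $p$ by $-\frac12\tau^2\nabla P(p)+O(\tau^3)$, and that flow line stays on $\Sigma$. For $\tau\ge0$, it follows that

$$r=\frac{|\nabla P(p)|}{\sqrt2}\,\tau\,(1+O(\tau)),\qquad J=\sqrt2\,r\,(1+O(r)),\qquad A=\frac{2\sqrt2\,r^3}{3|\nabla P(p)|}\,(1+O(r)).\tag{25}$$

The factors in parentheses are smooth in $(p,\tau)$.

Let $p'\in\Sigma$ be a smooth projection of the point $(s,X)$ onto $\Sigma$. The map $(p,\tau)\mapsto(p',r)$ is a local diffeomorphism at $\tau=0$. Hence the rays with small $\tau>0$ cover the nearby vacuum exactly once, and $t_p$, $A/r^3$ and $\alpha\sqrt r$ are smooth functions of $(p',r)$. The last two are positive.

Since $\nabla r=-\nabla P/(2r)$, differentiation gives (23). In particular,

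$$\Delta A=\frac{3A}{4r^4}|\nabla P|^2+O(1),$$

which is bounded below.

At a regular point, $J\ne0$ along the rest of the ray. The ray map is then locally one to one along a compact segment on which it is injective. So it is injective near that segment, which gives the foliation used in Section III F. Negative $\tau$ describes the rays coming from the past in the same way.

**Minimisers.** The function $P_-$ is Lipschitz. The first variation of (5) therefore shows that $v=\dot x+\nabla\theta$ is Lipschitz along any minimiser, with $|\dot v|\le C(1+|v|)$. Once a minimiser has reached $\bar\Omega$, its remaining cost must be zero, so $v=0$ from then on. By continuity, $v=0$ at the contact point. In the vacuum the Euler–Lagrange equation is $\ddot x=\nabla U$. The path is thus a tangent ray.

*Proof of Theorem 2(iii).* Let a vacuum point tend to $p\in\Sigma$, with $0<t_p<T$. Then $A_1,A_2\to0$ by (25). The bound on $\dot v$ implies that $v\to0$ uniformly along all minimisers. In the vacuum,

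$$\dot v=-\nabla P+(\nabla^2\theta)\,v.$$

Since $\nabla P(p)\ne0$, each minimiser must reach $\Sigma$ after a time tending to zero. It is therefore a ray of the fold near $p$. There is only one such ray in each time direction, and $J\ne0$ along it, away from the contact point, by (25). ∎
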